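\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}_\Psi(\Omega)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{When Is Reduced Rank Regression Always Better?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
In multivariate regression, a rank constraint is usually expected to help whenever the underlying function satisfies it. \citet{wz} conjectured this for reduced rank multivariate kernel ridge regression. In this paper, we determine when the expectation is correct, for Gaussian errors and with no condition on the signal strength. For classical reduced rank regression with $m$ predictors and $p$ responses, we find a sharp threshold in high dimensions. If $\max(m,p)/\min(m,p)$ stays above $5$, the estimator beats least squares at every rank and for every signal satisfying the constraint. If the ratio stays below $5$, a correctly specified rank can increase the prediction risk by a constant factor. With a ridge shrinkage factor $s$, the threshold is $1+4/s^2$. For an arbitrary kernel, we prove the conjecture in finite samples once the degrees of freedom exceed a constant multiple of the rank, and we show that this order cannot be improved.
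\end{abstract}

\section{Introduction}

Reduced rank regression \citep{and51,izen} is the standard way of sharing information among the responses in multivariate regression. It fits least squares and then discards the small singular values of the fitted matrix. The same operation underlies denoising by principal components. The usual justification is a parameter count. With $m$ predictors and $p$ responses, a rank constraint $r$ removes $(m-r)(p-r)$ parameters, and when the dimensions are fixed and the sample size grows, the risk decreases by the corresponding amount \citep{and99}.

Outside this regime less is known. The bounds of \citet{bsw} and \citet{giraud} hold for every signal, but they show an improvement over least squares only when $r$ is a small fraction of $\min(m,p)$. The limiting risk at a fixed rank is computed by \citet{sn} and \citet{gd}. For ranks proportional to the dimension, \citet{dg} study soft thresholding, and \citet{troiani} study optimal shrinkage. \citet{mcwz} show that the degrees of freedom of reduced rank regression exceed the parameter count. Other estimators are known to dominate least squares \citep{em}. To our knowledge, it has not been determined whether reduced rank regression does so when its own model is true.

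Nonlinear versions of the method are proposed by \citet{mz} and \citet{foygel}. \citet{wz} derive a convergence rate for the kernel ridge version. For nonsparse functions their rate equals that of elementwise kernel ridge regression, yet the reduced rank estimator wins in all of their simulations. They conjecture that it is always the desirable choice when the underlying function has low rank. Comparisons of upper bounds, such as theirs or that of \citet{brogat}, cannot decide this question, because it concerns the sign of a difference of two risks.

In this work, we study this difference directly. Our main result concerns kernel matrices whose nonzero eigenvalues are equal, together with all least squares fits. It gives the exact ratio of dimensions above which rank reduction always helps, and for least squares this ratio is five. The proof rests on a sharp bound for the amount of signal carried by the discarded singular components, uniformly over all ranks and signals. For general kernels, we show that the conjecture is false without a condition, and we identify a sufficient condition that is sharp up to a constant factor.

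\section{Background and methodology}\label{secBack}
In this section, we recall the two estimators and define the quantity to be studied. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\tr(A^TB)$.

\subsection{Elementwise kernel ridge regression}
Let $F=(f_1,\ldots,f_p)^T$ be a function on a set $\Omega$, and let $x_1,\ldots,x_n\in\Omega$ be fixed. We observe
\[
Y=M+\sigma Z\in\RR^{n\times p},
\]
where the $j$th row of $M$ is $F(x_j)^T$ and $Z$ is noise. We write $\rank(F)$ for the dimension of the span of $f_1,\ldots,f_p$, and $\|F\|_n^2=\|M\|_F^2/n$.

Let $\Psi$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\NN$ and kernel matrix $K=(\Psi(x_i,x_j))_{ij}$. The elementwise estimator $\hat F$ minimizes
\begin{equation}\label{crit}
\frac1n\sum_{j=1}^n\sum_{l=1}^p\{Y_{jl}-g_l(x_j)\}^2+\lambda\sum_{l=1}^p\|g_l\|_{\NN}^2
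\end{equation}
over $G=(g_1,\ldots,g_p)^T$. Its matrix of fitted values is $SY$, where $S=K(K+n\lambda I)^{-1}$. For $\lambda=0$, we let $S$ be the projection onto the range of $K$. We denote the eigenvalues of $S$ by $s_1\ge\cdots\ge s_n$, and call
\[
\tau=\tr(S^2)
\]
the degrees of freedom. The variance of each fitted component is $\sigma^2\tau/n$.

\subsection{Reduced rank multivariate kernel ridge regression}
For $1\le r<p$, the reduced rank estimator $\hat F_r$ minimizes \eqref{crit} subject to $\rank(G)\le r$. It equals $P_r\hat F$, where $P_r$ projects onto the $r$ leading eigenvectors of $Y^TSY$ \citep{mz}. We define the gain from rank reduction by
\[
\Delta_r(F)=\frac{n}{\sigma^2}\Big\{\EE\|\hat F-F\|_n^2-\EE\|\hat F_r-F\|_n^2\Big\}.
\]
The question is whether $\Delta_r(F)>0$ for every $F$ with $\rank(F)\le r$. This allows the constraint to be larger than the true rank. In all proofs we rescale so that $\sigma=1$. With $P=I-P_r$, expanding the squares gives
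\begin{equation}\label{gain}
\Delta_r(F)=\EE\big\{\|SYP\|_F^2-2\langle SYP,M\rangle\big\}.
\end{equation}

\section{Theoretical properties}\label{secTheory}
In this section, we present the exact threshold. The first assumption is in force throughout the paper. The second is removed in Section \ref{secGeneral}.

\begin{assumption}
The entries of $Z$ are independent standard normal variables.
\end{assumption}

\begin{assumption}\label{flat}
The matrix $S$ has rank $m$, and its nonzero eigenvalues all equal $s\in(0,1]$.
\end{assumption}

Assumption \ref{flat} holds with $s=1$ for every kernel and every design when $\lambda=0$. It holds for all $\lambda$ when the features are orthogonal on the design and have equal norms.

\begin{theorem}\label{thmMain}
Suppose Assumption \ref{flat} holds, and let $\gamma=\max(m,p)/\min(m,p)$. For every $\varepsilon>0$ there are constants $c_0>0$ and $N_0$, depending only on $s$ and $\varepsilon$, such that the following hold when $\max(m,p)\ge N_0$.
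\begin{enumerate}
\item[(a)] If $\gamma\ge1+4/s^2+\varepsilon$, then for every $1\le r<\min(m,p)$ and every $F$ with $\rank(F)\le r$,
\[
\Delta_r(F)\ge c_0(m-r)(p-r).
\]
\item[(b)] If $\gamma\le1+4/s^2-\varepsilon$, then there are $r<\min(m,p)$ and a function $F$ of rank exactly $r$, with components in $\NN$, such that
\[
\Delta_r(F)\le-c_0\,mp.
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thmMain} follows from a result on the singular value decomposition. It says how strongly the discarded part of a noisy matrix can be correlated with the signal.

\begin{theorem}\label{thmSVD}
Let $Y=M+Z$ be an $m\times p$ matrix, with $m\ge p>r\ge\rank(M)$. Let $T$ be $Y$ minus its best rank $r$ approximation. Suppose $m\to\infty$ and $m/p\to\gamma$.
\begin{enumerate}
\item[(a)] If $5\le\gamma\le\infty$, then
\[
\sup_{1\le r<p}\ \sup_{\rank(M)\le r}\ \frac{\EE\langle T,M\rangle}{\EE\|T\|_F^2}\longrightarrow\frac1{\sqrt{\gamma-1}}.
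\]
\item[(b)] Let $1\le\gamma<\infty$ and $0<\eta<1/(1+\sqrt{\gamma-1})$. Suppose $M$ has $r$ singular values equal to $\sqrt{r/\eta}$, and $(p-r)/p$ tends to a positive limit that is small enough in terms of $\gamma$ and $\eta$. Then
\[
\frac{\EE\|T\|_F^2}{(m-r)(p-r)}\to1-\eta,\qquad \frac{\EE\langle T,M\rangle}{(m-r)(p-r)}\to\eta.
\]
\end{enumerate}
\end{theorem}

In part (a), the singular values of $M$ are arbitrary. They may be unbounded or lie below the noise level, and $p-r$ may be as small as one. We illustrate the results in Examples \ref{egLS} and \ref{egFail}.

\begin{example}[Least squares]\label{egLS}
Take $\lambda=0$. With the linear kernel, $\hat F_r$ is classical reduced rank regression and $m$ is the rank of the design matrix. Other kernels of finite rank give regression splines and series estimators. By Theorem \ref{thmMain}, in high dimensions a valid rank constraint always helps if
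\[
m\ge(5+\varepsilon)p\qquad\text{or}\qquad p\ge(5+\varepsilon)m,
\]
and the number $5$ cannot be decreased. No condition on the conditioning of the design is needed, and $F$ need not belong to $\NN$.
\end{example}

\begin{example}[A correct rank that hurts]\label{egFail}
Take $s=1$ and the signal in Theorem \ref{thmSVD}(b). In units of $\sigma^2/n$, least squares has risk $mp$, and reduced rank regression has risk
\begin{equation}\label{risk3}
mp-\{1-3\eta+o(1)\}(m-r)(p-r).
\end{equation}
For fixed $r$, a correction of this form appears in \citet{gd}, where $\eta$ tends to zero and so cannot change the sign of the gain. Here $\eta$ is a constant, and $\eta>1/3$ is allowed exactly when $\gamma<5$. For instance, $m=2p$ and $\eta=0.4$ give the risk $mp+\{0.2+o(1)\}(m-r)(p-r)$. Thus the maximum likelihood estimator in the true model is worse than the one in the full model. The proof shows that this happens although a gap in the limiting spectrum separates the retained and discarded singular values.
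\end{example}

\section{General kernels}\label{secGeneral}
We now drop Assumption \ref{flat}. Projecting $\hat F$ onto a known $r$-dimensional subspace of $\RR^p$ containing the values of $F$ would give the gain $(p-r)\tau$. The next theorem shows that nearly all of this gain is obtained when $\tau/r$ is large, even if the signal is too weak for the subspace to be estimated. Let
\[
\mathcal E=\min(r,p-r)\,(\sqrt{p\tau}+p).
\]

\begin{theorem}\label{thmGen}
There are universal constants $C$ and $C_0$ such that the following hold for every kernel, design and $\lambda$, and every $F$ with $\rank(F)\le r<p$.
\begin{enumerate}
\item[(a)] We have $|\Delta_r(F)-(p-r)\tau|\le C\mathcal E$. In particular, $\Delta_r(F)\ge(p-r)\tau/2$ if $\tau\ge C_0r$.
\item[(b)] Suppose $\lambda>0$, the components of $F$ are in $L_2(\Omega)$, and
\[
\|g\|_{L_2(\Omega)}^2\le A_0\big(\|g\|_n^2+\lambda\|g\|_{\NN}^2\big)\quad\text{for all }g\in\NN.
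\]
Let $B=\|\EE\hat F-F\|_{L_2(\Omega)}$, let $V$ be the integrated variance of one component of $\hat F$, and let $\delta_n=A_0\sigma^2\mathcal E/n$. Then
\[
\Big|\EE\|\hat F-F\|_{L_2(\Omega)}^2-\EE\|\hat F_r-F\|_{L_2(\Omega)}^2-(p-r)V\Big|\le C\big(\delta_n+B\sqrt{\delta_n}\big).
\]
\end{enumerate}
\end{theorem}

If the best tuning parameter for $\hat F$ has $\tau\ge C_0r$, then part (a) shows that $\hat F_r$ also wins when the two estimators are tuned separately. The following propositions show that a condition is needed in both comparisons.

\begin{proposition}\label{propFail}
Fix $\lambda$, $r$ and a positive definite $K$ with $n\ge2r$. Suppose
\begin{equation}\label{failcond}
\sum_{j>r}s_j^2<\sum_{j>n-r}(2-s_j)(s_r-s_j).
\end{equation}
Then there is $c_0>0$ such that, for all large $p$, some $F$ with $\rank(F)\le r$ has $\Delta_r(F)\le-c_0p$.
\end{proposition}

\begin{proposition}\label{propTuned}
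Let $K$ be positive definite and $n,p\ge2$. There is a function $F$ of rank one such that, for every $1\le r<\min(n,p)$,
\[
\inf_{\lambda\ge0}\EE\|\hat F-F\|_n^2<\inf_{\lambda\ge0}\EE\|\hat F_r-F\|_n^2.
\]
\end{proposition}

\begin{example}[Mat\'ern-type spectra]\label{egMatern}
Suppose the $j$th eigenvalue of $K$ is of order $nj^{-2\nu/d}$ with $\nu>d/2$, the decay associated with Mat\'ern kernels. Suppose $\tau\le c_1r$ for a small constant $c_1$. Then $s_r\le\sqrt{c_1}$, and $s_j\asymp s_r(r/j)^{2\nu/d}$ for $j\ge r$. The left side of \eqref{failcond} is $O(rs_r^2)$, and the right side is at least $rs_r/2$ when $n/r$ is large enough. Hence \eqref{failcond} holds. For such kernels, the statement that rank reduction helps for all $p>r$ and all $F$ of rank at most $r$ is therefore true when $\tau\ge C_0r$ and false when $\tau\le c_1r$.

For the $L_2$ error, suppose that $A_0$ is bounded, $V\asymp\sigma^2\tau/n$, and $B^2=O((p-r)V)$. Then Theorem \ref{thmGen}(b) shows that rank reduction lowers the $L_2$ risk by $\{1+o(1)\}(p-r)V$ as $\tau/r\to\infty$. This requires no sparsity, in agreement with the simulations of \citet{wz}.
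\end{example}

\section{Discussion}
In this work we have compared reduced rank and elementwise regression uniformly over all signals that satisfy the rank constraint. The constraint can hurt, and we have located the boundary exactly under Assumption \ref{flat}. For kernels with decaying eigenvalues we obtain the boundary only up to a constant factor, and the exact constant remains open. The results that are uniform in $F$ concern the prediction error at the design points, while the $L_2$ result involves the bias. The constant $N_0$ in Theorem \ref{thmMain} is not explicit. Our least squares counterexamples have rank close to $\min(m,p)$, and we have not found the smallest rank at which failure occurs when $\gamma<5$. Non-Gaussian errors are also left for future work.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}

\section{The limiting spectral measure}\label{appA}
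In this section, we set up the limit used for Theorem \ref{thmSVD}. Consider any sequence of problems in that theorem. By orthogonal invariance, we may assume that $M$ has diagonal entries $a_1,\ldots,a_p\ge0$ and is zero elsewhere, with $a_i=0$ for $i>r$. We divide $Y$, $M$ and $Z$ by $\sqrt m$. Then $\|Z\|\le2+o_P(1)$, and each moment of $\|Z\|$ is bounded.

Let $\xi_1\ge\cdots\ge\xi_p$ be the eigenvalues of $Y^TY$, with unit eigenvectors $v_j$. Then
\[
\|T\|_F^2=\sum_{j>r}\xi_j,\qquad \langle T,Z\rangle=\sum_{j>r}\langle Yv_j,Zv_j\rangle,\qquad \langle T,M\rangle=\|T\|_F^2-\langle T,Z\rangle.
\]
Weyl's inequality gives $\xi_j\le\|Z\|^2$ for $j>r$. This provides the uniform integrability used below. Let $\Lambda(t)$ be the sum of the $p-r$ smallest squared singular values of $M+tZ$. Using $v_{r+1},\ldots,v_p$ as test vectors, we have, for every real $\epsilon$,
\begin{equation}\label{semi}
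\Lambda(1+\epsilon)\le\|T\|_F^2+2\epsilon\langle T,Z\rangle+\epsilon^2(p-r)\|Z\|^2.
\end{equation}

After passing to a subsequence,
\[
\frac{m-p}m\to q,\qquad\frac{p-r}m\to k,\qquad\frac1m\sum_{i=1}^p\delta_{a_i^2}\to H\quad\text{vaguely on }[0,\infty).
\]
Here $q=1-1/\gamma$ and $H(\{0\})\ge k$. The total mass $\bar p$ of $H$ satisfies $\bar p\le1-q$, and the inequality is strict if mass escapes to infinity. The first proposition collects known results in this normalization. The proofs of both propositions are in Appendix \ref{appD}.

\begin{proposition}\label{propLimit}
The measures $m^{-1}\sum_j\delta_{\xi_j}$ converge vaguely in probability to a measure $\mu$ of mass $\bar p$. For $\im z>0$, the function $h(z)=\int(x-z)^{-1}d\mu(x)$ satisfies
\begin{equation}\label{DS}
\frac h{1+h}=\int\frac{dH(y)}{y-w},\qquad w=(1+h)\zeta,\qquad\zeta=z(1+h)-q.
\end{equation}
If $H\ne0$, then $h(z)$ is the only solution with $\im h>0$ and $\im(zh)\ge0$. The function $h$ extends continuously to $\RR\setminus\{0\}$. Moreover, there is a measure $H_1$ on $[0,\infty)$ with mass $\bar p$ and $H_1(\{0\})\ge k$ such that
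\begin{equation}\label{SB}
h=\int\frac{dH_1(y)}{y-\omega},\qquad\omega=z-\frac{q+k}{1+h}.
\end{equation}
\end{proposition}

Let $Z_2$ consist of the last $m-r$ rows of $Z$. Then $Y^TY\succeq Z_2^TZ_2$. If $\gamma\ge5$, the smallest eigenvalue of $Z_2^TZ_2$ is at least $(\sqrt q-\sqrt{1-q})^2-o_P(1)$, so $\mu$ is supported away from zero. In this case $h$ is continuous on the closed upper half-plane. For real $x$ we write
\[
h(x)=a(x)+ib(x),
\]
so that $\mu$ has density $b/\pi$.

\begin{proposition}\label{propTail}
Suppose $\gamma\ge5$ and $k>0$. Let $x_0$ be the smallest point with $\mu([0,x_0])=k$. Then
\[
\frac1m\EE\|T\|_F^2\to\int_0^{x_0}x\,d\mu(x),\qquad\frac1m\EE\langle T,Z\rangle\to\int_0^{x_0}\{q-2xa(x)\}\,d\mu(x).
\]
\end{proposition}

The function $q-2xa(x)$ also underlies the optimal shrinkage rule of \citet{troiani}. What we need is a bound on its integral that holds for every $H$.

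\section{Proofs of Theorems \ref{thmMain} and \ref{thmSVD}}
We first present four lemmas, in the notation of Appendix \ref{appA}. When $\gamma\ge5$, we set
\[
c=\sqrt{\bar p/q}\le(\gamma-1)^{-1/2}\le1/2.
\]
The first two lemmas treat $k>0$. Lemma \ref{lemInt} is the step that uses the fact that the number of discarded components is at most the nullity of $M$.

\begin{lemma}\label{lemInt}
Suppose $\gamma\ge5$ and $k>0$. Then $1+a(x)>0$ wherever $b(x)>0$, and
\[
\int_0^{x_0}\Big\{x-\frac{q+k}{1+a(x)}\Big\}d\mu(x)\le0.
\]
\end{lemma}

\begin{lemma}\label{lemPoint}
Suppose $\gamma\ge5$ and $k>0$. There is a constant $\alpha>0$ such that, wherever $b(x)>0$,
\[
q-2xa(x)-(1-c)x+\alpha\Big\{x-\frac{q+k}{1+a(x)}\Big\}\ge0.
\]
\end{lemma}

When $k=0$, the discarded eigenvalues carry no mass in the limit and must be located separately. For $w<0$ and $t>0$, define
\[
g(w)=\int\frac{dH(y)}{y-w},\qquad e_t(w)=1-t^2g(w),\qquad z_t(w)=e_t(w)\{t^2q+we_t(w)\}.
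\]
Let $\mathcal W_t$ be the set of $w<0$ at which both factors of $z_t(w)$ are positive. The function $z_t$ is known to govern the outliers of such matrices; see \citet{cap}. We give direct proofs of the two facts we need, since $M$ may be unbounded and $p-r$ may grow.

\begin{lemma}\label{lemLow}
If $w\in\mathcal W_t$, the smallest squared singular value of $M+tZ$ is at least $z_t(w)-o_P(1)$.
\end{lemma}

\begin{lemma}\label{lemUp}
Suppose $\gamma\ge5$ and $k=0$. Then $\mathcal W_1$ is nonempty, and $\xi_{r+1}\le z_*+o_P(1)$, where $z_*=\sup_{w\in\mathcal W_1}z_1(w)>0$.
\end{lemma}

\subsection{The upper bound in Theorem \ref{thmSVD}(a)}
It suffices to show that $\liminf\EE\langle T,Z\rangle/\EE\|T\|_F^2\ge1-c$ along every subsequence as in Appendix \ref{appA}. We consider two cases.

\textbf{Case 1:} $k>0$. Integrate Lemma \ref{lemPoint} over $[0,x_0]$ with respect to $\mu$, and apply Lemma \ref{lemInt}. This gives
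\[
\int_0^{x_0}(q-2xa)\,d\mu\ge(1-c)\int_0^{x_0}x\,d\mu.
\]
The claim follows from Proposition \ref{propTail}.

\textbf{Case 2:} $k=0$. By Lemmas \ref{lemLow} and \ref{lemUp}, $\EE\|T\|_F^2/(p-r)\to z_*$. On $\mathcal W_1$ we have $z_1\le qe_1$ and $|w|<q/e_1$. A maximizing sequence for $z_*$ is therefore bounded, and it has a limit point $w_*\le0$. If $w_*=0$, we define the functions there by their left limits. Write
\[
g=g(w_*),\qquad e=1-g>0,\qquad\rho=q+2w_*e\le q,
\]
so that $z_*=e(q+\rho)/2$. All points slightly to the left of $w_*$ lie in $\mathcal W_1$.

We claim that $\rho g^2\le\bar pe^2$. Indeed,
\[
z_1'(w)=e_1(w)^2-g'(w)\{q+2we_1(w)\},
\]
and $\bar p\,g'(w)\ge g(w)^2$ by the Cauchy--Schwarz inequality. If the claim failed, $z_1'$ would be negative just to the left of $w_*$, contradicting maximality. For $\rho>0$ the claim gives $g\rho\le ce\sqrt{q\rho}\le cz_*$. For $\rho\le0$ the inequality $g\rho\le cz_*$ is trivial.

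Apply Lemma \ref{lemLow} with $t=1+\epsilon$ for a small $\epsilon>0$, and let $w\uparrow w_*$. By \eqref{semi},
\[
2\epsilon\liminf\frac{\EE\langle T,Z\rangle}{p-r}\ge z_{1+\epsilon}(w_*)-z_1(w_*)-4\epsilon^2.
\]
Divide by $2\epsilon$ and let $\epsilon\downarrow0$. The right side tends to $qe-g\rho\ge(1-c)z_*$, as desired.

\subsection{Proof of Theorem \ref{thmSVD}(b)}
Here $\bar p=1/\gamma$ and $H=k\delta_0+(\bar p-k)\delta_\beta$, with $\beta=(\bar p-k)/\eta$. For complex $w$, let
\[
e(w)=1+\frac kw-\frac{\bar p-k}{\beta-w},\qquad z(w)=e(w)\{q+we(w)\},\qquad\tilde h(w)=\frac1{e(w)}-1.
\]
Then $\tilde h(w)$ solves \eqref{DS} at the point $z(w)$.

For $k=0$, the functions $z$, $\tilde h$ and $z\tilde h$ are analytic near $w=0$. Their derivatives at zero are
\[
(1-\eta)^2-\frac{q\eta^2}{\bar p},\qquad\frac{\eta^2}{\bar p(1-\eta)^2},\qquad\frac{q\eta^2}{\bar p}+\eta(1-\eta).
\]
All three are positive, the first by the condition on $\eta$. Choose $R>0$ so small that $e$ and these derivatives have positive real parts on $|w|\le2R$. As $k\to0$, the functions converge uniformly on $R/2\le|w|\le2R$, and they are real on the real axis. Hence, for small $k>0$, the following hold near the circle $|w|=R$: the imaginary parts of $z$, $\tilde h$ and $z\tilde h$ have the sign of $\im w$, and $\re e>0$. Also $z(-R)<z(R)$ and $z'(\pm R)>0$.

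By uniqueness in Proposition \ref{propLimit}, $h(z(w))=\tilde h(w)$ near the circle. In particular, $z(\pm R)$ lie outside the support of $\mu$. The image of the circle winds once around $\mathcal I=(z(-R),z(R))$, and around no real point outside its closure. Cauchy's formula and integration by parts give, for $j=0,1$,
\[
\int_{\mathcal I}x^jd\mu=-\frac1{2\pi i}\oint z^j\tilde h\,dz=-\frac1{2\pi i(j+1)}\oint\frac{z^{j+1}}{e^2}\,de.
\]
We have $\oint de/e=0$. Inside the circle, $e'(w)+k/w^2$ is analytic, and so is $q+we=q+k+(1-\eta)w+O(w^2)$. Taking residues,
\[
\mu(\mathcal I)=k,\qquad\int_{\mathcal I}x\,d\mu=k(q+k)(1-\eta).
\]
There is no mass below $z(-R)$. This is trivial if $z(-R)\le0$, and otherwise it follows from Lemma \ref{lemLow} with $w=-R$. Therefore $\EE\|T\|_F^2/m\to k(q+k)(1-\eta)$.

The properties used above persist under small changes of $\eta$. Applying the result to $M/t$ gives
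\[
\EE\Lambda(t)/m\to k(q+k)\,t^2(1-t^2\eta)
\]
for $t$ near one. Now use \eqref{semi} with $\epsilon$ of both signs, and let $\epsilon\to0$. We obtain $\EE\langle T,Z\rangle/m\to k(q+k)(1-2\eta)$, and hence $\EE\langle T,M\rangle/m\to k(q+k)\eta$. Undoing the normalization proves part (b).

The ratio $\eta/(1-\eta)$ can be taken arbitrarily close to $(\gamma-1)^{-1/2}$. This proves the lower bound in part (a) for finite $\gamma$. For $\gamma=\infty$, take $M=0$.

\subsection{Proof of Theorem \ref{thmMain}}
Write $S=sUU^T$, where $U\in\RR^{n\times m}$ has orthonormal columns. Then $U^TY=U^TM+U^TZ$ follows the model of Theorem \ref{thmSVD}, and \eqref{gain} becomes
\[
\Delta_r(F)=s^2\EE\|T\|_F^2-2s\,\EE\langle T,U^TM\rangle.
\]
By minimum norm interpolation, every $m\times p$ matrix of rank $r$ equals $U^TM$ for some $F$ of rank $r$ with components in $\NN$. The right side is unchanged by transposition, so we may assume $m\ge p$. Arguing by contradiction, it suffices to treat sequences with $m\to\infty$ along which $m/p$ has a limit $\gamma$.

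In part (a), $m-r\ge4p$. The smallest singular value of the unnormalized matrix $Z_2$ has mean at least $\sqrt{m-r}-\sqrt p$ \citep{gordon}. Thus $\EE\|T\|_F^2\ge(m-r)(p-r)/4$, and Theorem \ref{thmSVD}(a) gives
\[
\liminf\frac{\Delta_r(F)}{(m-r)(p-r)}\ge\frac s4\Big(s-\frac2{\sqrt{\gamma-1}}\Big)>0.
\]
In part (b), choose $\eta$ with $s/2<\eta/(1-\eta)<(\gamma-1)^{-1/2}$. By Theorem \ref{thmSVD}(b),
\[
\frac{\Delta_r(F)}{(m-r)(p-r)}\to s\{s(1-\eta)-2\eta\}<0.
\]
Since $(m-r)(p-r)\asymp mp$ in that construction, the proof is complete.

\section{Proof of Theorem \ref{thmGen}}
The proof uses the basic inequality for an empirical projection, which is familiar from gap-free bounds for principal components; see \citet{rw}. We need one standard lemma.

\begin{lemma}\label{lemQuad}
Let $Z$ be an $n\times p$ standard Gaussian matrix, and let $A$ be symmetric. Then
\[
\EE\|Z^TAZ-(\tr A)I\|\le4\sqrt p\,\|A\|_F+2p\|A\|.
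\]
\end{lemma}

Let $\ell=\min(r,p-r)$. Fix a projection $P_0$ of rank $p-r$ with $P_0F=0$, so that $MP_0=0$. The matrix $P-P_0$ has trace zero and nuclear norm at most $2\ell$. If $0\preceq A\preceq S$, then $\|A\|\le1$ and $\|A\|_F^2\le\tau$, so Lemma \ref{lemQuad} gives
\begin{equation}\label{quad}
\EE\big|\tr\{Z^TAZ(P-P_0)\}\big|\le8\mathcal E,\qquad\EE\tr(Z^TAZP_0)=(p-r)\tr A.
\end{equation}
Next, let $N$ be a fixed $n\times p$ matrix of rank at most $r$, and let $Q$ project onto its column space. Since $\rank(NP)\le\ell$,
\begin{equation}\label{lin}
|\langle Z,NP\rangle|\le R_N\|NP\|_F,\qquad R_N=\sqrt\ell\,\|QZ\|,\qquad\EE R_N^2\le7\ell p.
\end{equation}
The last bound is Lemma \ref{lemQuad} with $A=Q$.

Let $D=\|S^{1/2}MP\|_F$. The projection $P$ minimizes $\|S^{1/2}YP\|_F$ among projections of rank $p-r$. Comparing it with $P_0$ gives
\[
D^2+2\langle Z,SMP\rangle\le\tr\{Z^TSZ(P_0-P)\}.
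\]
Since $\|SMP\|_F\le D$, the cross term is at least $-D^2/2-2R_{SM}^2$. Hence $\EE D^2\le C\mathcal E$. The expression inside the expectation in \eqref{gain} equals
\[
\tr(Z^TS^2ZP)+2\langle Z,S^2MP\rangle-2\langle Z,SMP\rangle+\|SMP\|_F^2-2D^2.
\]
By \eqref{quad}, the first term has mean $(p-r)\tau+O(\mathcal E)$. By \eqref{lin} and the bound on $\EE D^2$, the other terms have mean $O(\mathcal E)$. Finally, $\ell p\le2r(p-r)$, so $\mathcal E\le(p-r)(\sqrt{2r\tau}+2r)$. This proves part (a).

For part (b), let $L:\RR^n\to L_2(\Omega)$ be the univariate kernel ridge regression map, applied to matrices column by column. Direct calculation gives
\[
\|Ly\|_n^2+\lambda\|Ly\|_{\NN}^2=y^TSy/n,
\]
so $L^*L\preceq(A_0/n)S$. Also $V=\tr(L^*L)$. Let $\mathbf b=F^T-LM$, which has rank at most $r$ and $L_2$ norm $B$. The difference of the two $L_2$ losses is
\[
\|LZP\|_{L_2}^2-\|LMP\|_{L_2}^2-2\langle LMP,\mathbf b\rangle_{L_2}-2\langle Z,L^*\mathbf bP\rangle.
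\]
By \eqref{quad} with $A=(n/A_0)L^*L$, the first term has mean $(p-r)V+O(\delta_n)$. We have $\|LMP\|_{L_2}^2\le A_0D^2/n$, which bounds the second and third terms. The last is bounded by \eqref{lin} with $N=L^*\mathbf b$, because $\|L^*\mathbf b\|_F^2\le A_0B^2/n$. This proves part (b).

\section{Proofs of Propositions and Lemmas}\label{appD}

\subsection{Proof of Proposition \ref{propFail}}
Work in an eigenbasis of $K$. Since $K$ is invertible, every matrix $M$ comes from a function of the same rank. Fix a small $\epsilon>0$. Let $M$ have orthogonal rows with squared norms $p\theta_j$, where $s_j\theta_j=(1-\epsilon)(s_r-s_j)$ for $j>n-r$, and $\theta_j=0$ otherwise. Put $\tilde Y=S^{1/2}Y$. As $p\to\infty$, in mean square,
\[
\tilde Y\tilde Y^T/p\to\Sigma=\mathrm{diag}\{s_j(1+\theta_j)\},\qquad\tilde YM^TS^{1/2}/p\to\mathrm{diag}(s_j\theta_j).
\]
We have $\tilde YP=Q\tilde Y$, where $Q$ projects onto the $n-r$ trailing eigenvectors of $\tilde Y\tilde Y^T$. The $r$ largest eigenvalues of $\Sigma$ are $s_1,\ldots,s_r$. Ties at $s_r$ do not affect the limit below, because $s_j=s_r$ and $\theta_j=0$ throughout that eigenspace. By \eqref{gain},
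\[
\frac{\Delta_r(F)}p\to\sum_{j>r}\{s_j^2(1+\theta_j)-2s_j\theta_j\}=\sum_{j>r}s_j^2-(1-\epsilon)\sum_{j>n-r}(2-s_j)(s_r-s_j).
\]
This is negative for small $\epsilon$.

\subsection{Proof of Proposition \ref{propTuned}}
Again diagonalize $K$, and let $z_j^T$ be the rows of $Z$. Define $\pi_j=\EE\|P_rz_j\|^2/p$, with the expectation taken under $M=0$. The expected sum of the $r$ largest eigenvalues of $\sum_js_jz_jz_j^T$ is a symmetric convex function of $(s_1,\ldots,s_n)$, with partial derivatives $p\pi_j$. Hence $\pi_j\ge\pi_n$ for all $j$. Its right derivative at $s_n=0$ is at least $r$, so $\pi_n\ge r/p$. Moreover,
\[
\pi_n\le\frac{\EE\|ZP_r\|_F^2}{np}\le\bar\pi<1,
\]
where $np\bar\pi$ is the expected sum of the $r$ largest eigenvalues of $Z^TZ$. These bounds do not depend on $\lambda$.

Let $M$ have last row $\epsilon v^T$, with $\|v\|=1$, and all other rows zero. The likelihood ratio with respect to $M=0$ is $1+\epsilon z_n^Tv+O(\epsilon^2)$ in mean square. Under $M=0$, symmetry gives $\EE P_rz_n=0$ and $\EE P_rz_nz_n^T=\pi_nI$. Thus, uniformly in $\lambda$,
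\begin{align*}
\epsilon^2-n\EE\|\hat F_r-F\|_n^2&=2\EE\langle SYP_r,M\rangle-\EE\|SYP_r\|_F^2\\
&\le\pi_n\big[2\epsilon^2s_n\{1+O(\epsilon)\}-p\tau\{1-O(\epsilon)\}\big],\\
\epsilon^2-n\EE\|\hat F-F\|_n^2&=2\epsilon^2s_n-p\tau-\epsilon^2s_n^2.
\end{align*}
Either expression can be positive only if $s_1=O(\epsilon^2)$, and then $S=\{1+o(1)\}K/(n\lambda)$. The maximum of the second over $\lambda$ is therefore
\[
\{1+o(1)\}\frac{\epsilon^4\lambda_{\min}(K)^2}{p\tr(K^2)}.
\]
The supremum of the first is at most $\bar\pi+o(1)$ times this. Taking $\epsilon$ small completes the proof.

\subsection{Proof of Proposition \ref{propLimit}}
Choose $L_m\to\infty$ so slowly that $m^{-1}\sum_{a_i^2\le L_m}\delta_{a_i^2}\to H$ weakly. Delete from $Y$ the $i$th row and column whenever $a_i^2>L_m$. In the symmetric matrix $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$, the deleted block has eigenvalues of modulus at least $\sqrt{L_m}-\|Z\|$. It is coupled to the rest by a block of norm at most $\|Z\|$. By the Schur complement formula, the resolvent at a fixed nonreal point differs by $o_P(1)$ in operator norm from that of the remaining block, padded with zeros.

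The deletion therefore preserves the vague limit. It also preserves $m-p$, $p-r$ and $m-r$. If $H=0$, then $\mu=0$ and the claims are trivial. Otherwise we apply known theorems to the remaining matrix.

\citet{ds1} prove weak convergence of the spectral measure, equation \eqref{DS} and the stated uniqueness, whenever the signal measure converges weakly. Their aspect ratio is $\bar p/(\bar p+q)$, their noise variance is $\bar p+q$, and their Stieltjes transform is $h/\bar p$. The continuous extension is proved in \citet{ds2}.

Finally, write the Gram matrix as $Y_1^TY_1+Z_2^TZ_2$, where $Z_2$ consists of the last $m-r$ rows. The two terms are independent, and $Y_1^TY_1$ has at least $p-r$ zero eigenvalues. Its spectral measure has a weak limit $H_1$, by \citet{ds1}, or trivially if $Y_1$ has $o(m)$ rows. Equation \eqref{SB} is then the theorem of \citet{sb} on adding an independent sample covariance matrix, since $(m-r)/m\to q+k$.

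\subsection{Proof of Proposition \ref{propTail}}
Let $d_j=\langle Yv_j,Zv_j\rangle$, and consider the signed measure $\iota_m=m^{-1}\EE\sum_jd_j\delta_{\xi_j}$. Let $G=(Y^TY-zI)^{-1}$. Gaussian integration by parts gives
\begin{align*}
\int\frac{d\iota_m(x)}{x-z}&=\frac1m\EE\tr(Z^TYG)\\
&=\frac1{m^2}\EE\big\{(m-p)\tr G-z(\tr G)^2-\tr(G+zG^2)\big\}\to qh-zh^2.
\end{align*}
Since $|d_j|\le\sqrt{\xi_j}\|Z\|$, the measures $(1+x)^{-1}d|\iota_m|$ are bounded and tight. By Stieltjes inversion, $\iota_m$ converges vaguely to the measure with density
\[
\im(qh-xh^2)/\pi=(q-2xa)b/\pi.
\]
The measure $\mu$ has no atoms, so the same bound on $d_j$ gives convergence of $\iota_m([0,x_0])$. The sets $\{j:j>r\}$ and $\{j:\xi_j\le x_0\}$ are nested, and their sizes differ by $o_P(m)$. On both sets $\xi_j\le\max(x_0,\|Z\|^2)$. Both limits follow.

\subsection{Proof of Lemma \ref{lemInt}}
The proof uses subordination coordinates, as in \citet{biane}. The expression for the distribution function in terms of angles is related to the mass formula of \citet{aek}.

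Multiplying $q$, $k$ and all masses and locations by $1/\bar p$ preserves \eqref{DS}, \eqref{SB} and $c$. We may thus assume $\bar p=1$, here and in the next proof. Let $N=q+k$.

We first check that $\log(1+h)$ is continuous up to the real axis. For $\im z>0$, we have $\im\zeta>0$, and \eqref{DS} gives $\im w>0$. Suppose $\re(1+h)\le0$. Then $\re z\ge0$, so $\re\zeta<0$, and
\[
\im w=\re(1+h)\im\zeta+\im h\,\re\zeta<0,
\]
a contradiction. Hence $\re(1+h)>0$. If $1+h(z)\to0$ at a real point, then $\omega\to\infty$ with $\re\omega$ bounded above, and \eqref{SB} gives $h\to0$, which is impossible. Therefore $\varphi=\arg(1+h)$ is continuous on $\RR$ and vanishes where $b=0$. Where $b>0$, identity \eqref{second} below gives $1+a>q/(2x)>0$, and so $\varphi\le b/(1+a)$. It now suffices to prove that $J(x_0)\le0$, where
\[
J(x)=\int_0^x\{tb(t)-N\varphi(t)\}\,dt.
\]

Let $u=N/(1+h)=z-\omega$, and define
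\begin{align*}
\mathcal A(z)&=-\int\log\frac{y-\omega}{y+1}\,dH_1(y)-u-N\log(1+h),\\
\mathcal B(z)&=-\int\Big(y\log\frac{y-\omega}{y+1}+\omega\Big)dH_1(y)+z\{N-u-N\log(1+h)\}+\frac{u^2}2-Nu.
\end{align*}
We have $uh=N-u$ and $\{u+N\log(1+h)\}'=-hu'$. Together with \eqref{SB} and $\omega'+u'=1$, these give
\[
\mathcal A'=h,\qquad\mathcal B'=zh-N\log(1+h).
\]
Both functions are real on the negative axis. Hence $\im\mathcal A(x)=\pi\mu([0,x])$ and $\im\mathcal B(x)=J(x)$.

Fix $x\le x_0$ with $b(x)>0$. Let $v=\im\omega>0$ and $\theta_y=-\arg(y-\omega)\in(0,\pi)$. Then
\[
u=v\cot\varphi-iv,\qquad y=x-v\cot\varphi+v\cot\theta_y.
\]
Draw $y$ from $H_1$. Since $\mu([0,x])\le k\le H_1(\{0\})$, we can choose, by extra randomization, an event of probability $\mu([0,x])$ on which $y=0$. Set $\vartheta=\theta_y-\pi$ on this event, and $\vartheta=\theta_y$ otherwise. Then $\vartheta\in(-\pi,\pi)$, $\cot\vartheta=\cot\theta_y$, and $y\vartheta=y\theta_y$. The identity for $\im\mathcal A$ becomes
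\begin{equation}\label{meanangle}
\EE\vartheta=N\varphi-v.
\end{equation}
Equation \eqref{SB} and the definition of $u$ read
\[
vh=\EE(\sin\vartheta\cos\vartheta+i\sin^2\vartheta),\qquad v(1+h)=N(\sin\varphi\cos\varphi+i\sin^2\varphi).
\]
Combining them with \eqref{meanangle}, we obtain
\begin{equation}\label{moments}
\EE\sin^2\vartheta=N\sin^2\varphi,\qquad\EE(\vartheta-\sin\vartheta\cos\vartheta)=N(\varphi-\sin\varphi\cos\varphi).
\end{equation}
Let $\psi(\theta)=1-\theta\cot\theta$. Substituting the expression for $y$ and using \eqref{meanangle},
\begin{align}
J(x)&=\EE(y\vartheta)-v+x(v-N\varphi)-v^2\cot\varphi+Nv\nonumber\\
&=v\{N\psi(\varphi)-\EE\psi(\vartheta)\}.\label{Jformula}
\end{align}

It remains to determine the sign of \eqref{Jformula}. Differentiation and the partial fraction expansion of the cotangent give, on $(-\pi,\pi)$,
\[
\psi'(\theta)=\frac{\theta-\sin\theta\cos\theta}{\sin^2\theta},\qquad\psi''(\theta)=\frac{2\psi(\theta)}{\sin^2\theta}=\sum_{j\ge1}\Big\{\frac{2j\pi}{(j\pi-\theta)^3}+\frac{2j\pi}{(j\pi+\theta)^3}\Big\}.
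\]
Thus $\psi''$ is positive, and it is log-convex as a sum of log-convex functions. So $\psi'''/\psi''$ is nondecreasing, which means that $\psi''$ is a convex function of $\psi'$. Let $\tilde\EE$ denote expectation with the weight $\sin^2\vartheta/(N\sin^2\varphi)$. By \eqref{moments}, this weight has mean one and $\tilde\EE\psi'(\vartheta)=\psi'(\varphi)$. Jensen's inequality gives $\tilde\EE\psi''(\vartheta)\ge\psi''(\varphi)$, that is, $\EE\psi(\vartheta)\ge N\psi(\varphi)$. Hence $J(x)\le0$.

By the minimality of $x_0$, there are points $x\uparrow x_0$ with $b(x)>0$. Continuity gives $J(x_0)\le0$.

\subsection{Proof of Lemma \ref{lemPoint}}
With $\bar p=1$, we have $q=1/c^2$ and $0<k\le1$. Fix $x$ with $b>0$. Let
\[
G(y)=\Big(\frac y{1+h}-\zeta\Big)^{-1},\qquad t=\re\zeta,\qquad\rho=2x(1+a)-q=q+2t.
\]
Since $\im\zeta=xb>0$, the function $G$ is bounded, and \eqref{DS} extends to $x$ in the form $\int G\,dH=h$. Also $\im w=b\rho$. Taking imaginary parts in \eqref{DS} gives
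\begin{equation}\label{second}
\rho\int|G|^2dH=1.
\end{equation}
In particular, $\rho>0$. Set
\[
\delta=\frac{3k}{2+k}\in[k,1],\qquad\alpha=1-c\delta,\qquad u=c^2\rho=1+2c^2t.
\]
Multiplying the left side of the desired inequality by $2c(1+a)$ gives
\[
\Phi=1+u-2ca\rho+\delta(1-u)-2ck(1-c\delta).
\]
We show that $\Phi\ge0$, using the atom of $H$ at zero, where $G(0)=-1/\zeta$.

\textbf{Case 1:} $t\ge0$. Then $\re G(0)\le0$. The Cauchy--Schwarz inequality for $H-k\delta_0$ and \eqref{second} give $a\le\sqrt{(1-k)/\rho}$. Since $c\le1/2$, we have $2c(1-c\delta)\le1-\delta/2$. Therefore
\[
\Phi\ge\frac{1-k}{1+k/2}\,u+(1+k/2)-2\sqrt{(1-k)u}\ge0.
\]

\textbf{Case 2:} $t<0$. Multiply $\int|G-c|^2dH\ge k|c+1/\zeta|^2$ by $\rho$. By \eqref{second},
\[
1+u-2ca\rho\ge k\Big\{u+\frac{\rho(1+2ct)}{|\zeta|^2}\Big\}.
\]
Hence
\begin{equation}\label{Phi}
\Phi\ge k\Big\{1-2c+\frac{\rho(1+2ct)}{|\zeta|^2}\Big\}+(\delta-k)(1-u)+2c^2k\delta.
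\end{equation}
If $1+2ct\ge0$, all three terms are nonnegative. Suppose $1+2ct<0$, and put $y=1/(ct)$. Since $|\zeta|\ge|t|$, the expression in braces in \eqref{Phi} is at least
\[
1-2c+(y+2c)(y+2)=(y+1+c)^2-c^2\ge-c^2.
\]
Moreover, $1-u=-2c^2t>c\ge2c^2$. Thus
\[
\Phi\ge c^2\{2\delta(1+k)-3k\}=c^2k\delta\ge0.
\]

\subsection{Proof of Lemma \ref{lemLow}}
Replacing $M$ by $M/t$ and $w$ by $w/t^2$, we may assume $t=1$. Let $\mathbf u\in\RR^m$ and $\mathbf u'\in\RR^p$ have independent $N(0,1/m)$ entries. The min-max inequality of \citet{gordon}, in the form given by \citet{toh}, states that for every $\theta$,
\[
\mathbb P\Big(\min_{\|v\|=1}\|Yv\|<\theta\Big)\le2\,\mathbb P\Big(\min_{\|v\|=1}\{\|Mv+\mathbf u\|+v^T\mathbf u'\}\le\theta\Big).
\]
Let $A=\mathrm{diag}(a_1,\ldots,a_p)$ and $D=A^2-wI$. Split $\mathbf u$ into its first $p$ entries $\mathbf u_1$ and the rest $\mathbf u_2$. Put $v_0=-D^{-1}A\mathbf u_1$ and $d=\|D^{1/2}(v-v_0)\|$. For a unit vector $v$, completing the square gives
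\[
\|Mv+\mathbf u\|^2=d^2+C_m,\qquad C_m=\|\mathbf u_2\|^2+w-w\,\mathbf u_1^TD^{-1}\mathbf u_1.
\]
Also $v^T\mathbf u'\ge v_0^T\mathbf u'-d\sqrt{g_m}$, where $g_m=\mathbf u'^TD^{-1}\mathbf u'$. The matrices $D^{-1}$ and $D^{-1}A$ have bounded norms. So, in probability,
\[
C_m\to q+we_1(w)>0,\qquad g_m\to g(w)<1,\qquad v_0^T\mathbf u'\to0.
\]
The Cauchy--Schwarz inequality gives $\sqrt{d^2+C_m}-d\sqrt{g_m}\ge\sqrt{C_m(1-g_m)}$. The right side converges to $\sqrt{z_1(w)}$, which proves the lemma.

\subsection{Proof of Lemma \ref{lemUp}}
We have $g(-q/2)\le2\bar p/q\le1/2$, so $-q/2\in\mathcal W_1$. Fix $x^+>z_*$. We show that $\xi_{r+1}<x^+$ with probability tending to one. If $\mu([0,x^+))>0$, this follows from Proposition \ref{propLimit}, because $p-r=o(m)$.

Otherwise, $h$ is analytic and nonnegative on $(0,x^+)$, and $\zeta(x)=x\{1+h(x)\}-q$ is strictly increasing there. If $\zeta(x)<0$, then $w=(1+h)\zeta<0$, and \eqref{DS} gives $e_1(w)=1/(1+h)$ and $z_1(w)=x$. Thus $w\in\mathcal W_1$ and $x\le z_*$. By strict monotonicity, $\zeta>0$ on $(z_*,x^+)$.

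Fix $z_*<x<x'<x^+$. Write $Y=(X,Z_0)$, where $Z_0$ consists of the last $p-r$ columns and is independent of $X$. By interlacing, $X^TX$ also has limiting measure $\mu$. Let $R=f(X^TX)$, where $f(\xi)=1\{\xi\ge x'\}/(\xi-x)$, and let
\[
D=\begin{pmatrix}-RX^TZ_0\\I_{p-r}\end{pmatrix}.
\]
Then
\[
D^T(Y^TY-xI)D=Z_0^T(I-XRX^T)Z_0-xI.
\]
The matrix $I-XRX^T$ has bounded norm, and its trace divided by $m$ tends to $q-xh(x)$ in probability. Apply Lemma \ref{lemQuad} conditionally on $X$. Since $p-r=o(m)$, the last display equals $-\zeta(x)I+o_P(1)$ in operator norm. Hence $Y^TY$ has at least $p-r$ eigenvalues below $x$, with probability tending to one.

\subsection{Proof of Lemma \ref{lemQuad}}
Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, the left side is at most $\EE\|Z^TAZ-Z'^TAZ'\|$. Replacing $(Z,Z')$ by $(Z+Z',Z-Z')/\sqrt2$ shows that this is at most $2\EE\|Z'^TAZ\|$. The Chevet--Gordon inequality \citep{gordon} states that $\EE\|NZ\|\le\|N\|_F+\sqrt p\,\|N\|$ for a fixed matrix $N$. Applying it first to $Z$ and then to $Z'$ gives
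\[
\EE\|Z'^TAZ\|\le2\sqrt p\,\|A\|_F+p\|A\|,
\]
which completes the proof.

\end{document}
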